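\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{assum}{Assumption}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{exmp}{Example}
\newtheorem{rem}{Remark}

\newcommand{\C}{\mathbb{C}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cX}{\mathcal{X}}

\title{Reliable Control under Multiple Actuator Failures:\\
When a Fixed Linear Controller Suffices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This work studies when one finite-dimensional linear time-invariant
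controller can stabilize a linear plant under any $k$ actuator
failures. It is necessary that the plant remain stabilizable after the
loss of any $k$ actuators. For dynamic state feedback with linearly
independent actuators, and for output feedback under a rank condition,
this is shown to be sufficient for two outages. If each unstable
eigenvalue has only one independent eigenvector, it is sufficient for
every $k$, both for outages and for constant losses of gain. In general
the number two cannot be improved, however redundant the actuators are.
For every $\ell$ there is a state feedback plant with independent
actuators that remains controllable after the loss of any $\ell$ of
them, and for which no such controller tolerates all triple outages.
\textit{MSC-class: 93D15, 93B35, 93A14, 30D45}
\end{abstract}

\section{Introduction}

A reliable controller keeps a plant stable, with a bounded cost, when
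some actuators are lost or deliver only part of their gain. It is a
fixed linear system, so it needs neither fault diagnosis nor
reconfiguration. The classical designs use redundant controllers
(\cite{Sil}, \cite{VV}) or protect a subset of actuators chosen in
advance \cite{Vei}. Yang, Wang and Soh \cite{YWS} proposed a failure
model that contains both outages and partial degradations. Pujol,
Rodellar and Rossell \cite{PRR}, whose paper is the starting point of
this one, derived from it linear matrix inequalities for the
decentralized guaranteed cost control of interconnected systems. Such
conditions are only sufficient. When they are infeasible, one cannot
tell whether the method is conservative or no reliable controller
exists.

Suppose that any $k$ of the $m$ actuators may be lost. Then the plant
must remain stabilizable after each such loss, and in that case we call
it \emph{$k$-survivable}. This is a rank condition; see \cite{BJ} for the
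related actuator selection problem. With state feedback it is all that
a reconfigurable controller needs (see \cite{SHW} for switching
controllers in discrete time). For a fixed linear controller the problem
is one of simultaneous stabilization of many plants, and already for
three general plants no test based on rational operations exists
\cite{BG}. The closest existence theorem is due to Stoustrup and Blondel
\cite{SB}: a compensator that tolerates the outage of \emph{one} sensor
exists if the plant is stabilizable and is detectable from each output,
and dually for actuators. G\"unde\c{s} \cite{Gun} treated the failure of
one connection and of all connections but one, with designs for
particular classes of plants. G\"unde\c{s} and Kabuli \cite{GK}
characterized the tolerance of one nonlinear failure. We know of no
general existence theorem for intermediate numbers of failures.

The first aim of this paper is to show that survivability is often
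enough. The setting is dynamic state feedback with linearly independent
actuators or, more generally, output feedback under the rank condition
in Assumption~\ref{as}. Failures are constant in time.
\begin{itemize}
\item Every $2$-survivable plant has a controller that tolerates any
two outages. The same holds for outages of two whole groups of
actuators (Theorem~\ref{two}).
\item If each unstable eigenvalue has only one independent eigenvector,
as is the case for a generic state matrix, then every $k$-survivable
plant has a controller that tolerates any $k$ outages or degradations,
for every $k$. If the other unstable eigenvalues have algebraic
multiplicity at most $\mu$, then $\mu k$-survivability is sufficient
(Theorem~\ref{many}).
\end{itemize}
The second aim is to show that these results reach the limit of fixed
linear control.
\begin{itemize}
\item For every $\ell$ there is an $\ell$-survivable state feedback
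plant with independent actuators for which no controller, of any order,
tolerates three outages, and none tolerates two degradations
(Theorem~\ref{three}).
\item For output feedback without the rank condition, two outages can
already be impossible (Proposition~\ref{out}). Thus the theorem of
\cite{SB} does not extend to two failures in its own generality.
\end{itemize}
Hence, under the rank condition, the number of outages for which
survivability always suffices is exactly two, and any obstruction beyond
two requires an unstable eigenvalue with several independent
eigenvectors.

The constructions rest on the Youla parametrization and the parity
interlacing theorem (\cite{YBL}, \cite{Vid}). Theorem~\ref{many} also
uses frequency-dependent diagonal scalings, familiar from structured
robustness analysis \cite{Doy}. Theorems on omitted values have been
used before to prove impossibility, for gain margins in \cite{KT} and
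for three plants in \cite{BGMR}. Here we combine a theorem of Cartan
\cite{Car} with Ramsey's theorem and an algebraic argument on principal
minors.

We write $[m]=\{1,\dots,m\}$ and $\C_+=\{\operatorname{Re}s\ge0\}$. The
ring of proper real rational functions without poles in $\C_+$ is $\cS$,
and a matrix over $\cS$ is called stable. A \emph{unit} of $\cS$ is an
element without zeros in $\C_+\cup\{\infty\}$. The conjugate transpose
of $M$ is $M^*$, and $M_{FF}$ is its principal submatrix with index set
$F$.

\section{Problem statement}

Consider the plant
\begin{equation}\label{plant}
\dot x=Ax+Bu^f,\qquad y=Cx ,
\end{equation}
where $x\in\mathbb{R}^n$, and $u^f\in\mathbb{R}^m$ collects the signals
delivered by the actuators. A \emph{controller} is a real linear system
of any finite order,
\begin{equation}\label{ctrl}
\dot z=A_cz+B_cy,\qquad u=C_cz+D_cy .
\end{equation}
Let $\cP$ be the set of eigenvalues of $A$ in $\C_+$, called unstable.
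We assume $\cP\neq\emptyset$, since otherwise $u=0$ tolerates every
failure.

\medskip\noindent\textit{Measurement assumption}

\begin{assum}\label{as}
For each $p\in\cP$ the matrix
$\left(\begin{smallmatrix}pI-A&-B\\ C&0\end{smallmatrix}\right)$ has full
column rank.
\end{assum}
For state feedback, $C=I$, this says that $\operatorname{rank}B=m$. In
general it implies that $(C,A)$ is detectable. If $(C,A)$ is detectable
and $u^f$ is also measured, the assumption is met by appending the
measured stable filter $\dot\eta=-\eta+u^f$ to the plant.

\medskip\noindent\textit{Failure model}

We take $u^f=\Lambda u$, where
$\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_m)$ is constant and
unknown to the controller. A \emph{degradation} of a set $F\subset[m]$
has $\lambda_j\in[0,1]$ for $j\in F$ and $\lambda_j=1$ otherwise. The
\emph{outage} of $F$ is the special case $\lambda_j=0$ for all $j\in F$.
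In the sector model of \cite{YWS} and \cite{PRR}, an actuator that admits
both normal operation and outage admits all these gains. The
impossibility results below therefore apply to that model too.

The set $F$ is \emph{survivable} if $A$ is stabilizable through the
columns of $B$ outside $F$. The plant is \emph{$k$-survivable} if all
sets with at most $k$ elements are survivable.

\medskip\noindent\textit{Cost function}

For given positive definite $Q$ and $R$, let
$$J=\int_0^\infty\big(x^TQx+(u^f)^TRu^f\big)\,dt .$$

\medskip\noindent\textit{Control objective}

\begin{defn}
A controller \emph{tolerates} a family of failures if the closed-loop
state matrix is Hurwitz for $\Lambda=I$ and for every $\Lambda$ in the
family. It tolerates \emph{$k$ outages} (\emph{$k$ degradations}) if it
tolerates the outage (every degradation) of every set with at most $k$
elements.
\end{defn}
Only survivable outages can be tolerated. The objective is to decide
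when the converse holds. A guaranteed bound on $J$ then follows, as
shown in Section~\ref{sec:cost}.

\section{Main results}

\subsection{Instrumental tools}

The first lemma is the parity interlacing theorem, applied to the
strictly proper plant $\Psi\Phi^{-1}$.

\begin{lem}[\cite{YBL}; \cite{Vid}, Section 5.3]\label{pip}
Let $\Phi$ and $\Psi$ be stable, with $\Phi$ square and
$\Psi(\infty)=0$. Suppose that
$\left(\begin{smallmatrix}\Phi\\ \Psi\end{smallmatrix}\right)$ has full
column rank on $\C_+\cup\{\infty\}$, and that $\det\Phi(s)>0$ at every
$s\in[0,\infty]$ where $\Psi(s)=0$. Then $\det(\Phi+X\Psi)$ is a unit for
some stable $X$.
\end{lem}

\begin{lem}[Cartan \cite{Car}; see \cite{Yam}, Theorem 1.9]\label{cartan}
For $\nu=1,2,\dots$, let $f_1^\nu,\dots,f_r^\nu$ be zero-free holomorphic
functions on a disc, with sum zero. Call $Z\subset[r]$ a \emph{C-class}
if, for some $i\in Z$, the quotients $f_j^\nu/f_i^\nu$, $j\in Z$, are
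locally uniformly bounded and their sum tends to zero locally uniformly.
Along a subsequence, either $[r]$ is a C-class or it contains two
disjoint C-classes.
\end{lem}

In a C-class the quotients converge along a further subsequence, by
Montel's theorem. Their limits add up to zero and one of them is $1$. By
Hurwitz's theorem, \emph{some quotient $f_j^\nu/f_i^\nu$ with $j\ne i$
therefore converges locally uniformly to a zero-free function.}

\begin{lem}\label{slit}
If $h$ is holomorphic for $\operatorname{Re}s>0$ and takes no value in
$(-\infty,0]$, then $|h'(s)/h(s)|\le2/\operatorname{Re}s$.
\end{lem}
\begin{proof}
The function $\sqrt h$ maps the right half-plane into itself, so
$|(\sqrt h)'|\le\operatorname{Re}\sqrt h/\operatorname{Re}s$ by the
Schwarz--Pick lemma.
\end{proof}

We also use Hermite interpolation. Let $d\in\cS$ have no zero in $\cP$.
Prescribe a Taylor polynomial of degree less than $n$ at each $p\in\cP$,
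with conjugate data at conjugate points. Then exactly one function
\begin{equation}\label{herm}
d(s)\,\frac{\pi(s)}{(s+1)^{n|\cP|}}\in d\cS,\qquad \deg\pi<n|\cP|,
\end{equation}
with $\pi$ a real polynomial, matches these data. It depends linearly on
them.

\subsection{Transfer matrix characterization}

Put $\delta=u^f-u$ and $\xi=(x,z)$. The closed loop is
$\dot\xi=\cA\xi+\cB\delta$, $u=\cC\xi$, where
$$\cA=\begin{pmatrix}A+BD_cC&BC_c\\B_cC&A_c\end{pmatrix},\qquad
\cB=\begin{pmatrix}B\\0\end{pmatrix},\qquad
\cC=\begin{pmatrix}D_cC&C_c\end{pmatrix}.$$
The transfer matrix from $\delta$ to $u^f$ and its principal minors are
$$T(s)=I+\cC(sI-\cA)^{-1}\cB,\qquad U_F=\det T_{FF}.$$
We write $U_i$, $U_{ij}$, $U_{ijk}$ when $F$ is listed. Let
$\chi=\det(sI-A)/(s+1)^n$, so that $\chi(sI-A)^{-1}$ is stable. The next
lemma is a form of the Youla parametrization.

\begin{lem}\label{char}
\begin{enumerate}
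\item[(i)] If $\cA$ is Hurwitz, then $T$ and $(sI-A)^{-1}BT$ are stable.
The controller tolerates $\Lambda$ if and only if
$\det(\Lambda+(I-\Lambda)T)$ has no zero in $\C_+$. For the outage of
$F$, this determinant is $U_F$.
\item[(ii)] Let $(A,B)$ be stabilizable and let Assumption~\ref{as} hold.
There is $d\in\cS$, with $d(\infty)=0$ and no zero in $\cP$, with the
following property. If $H\in d\cS^{m\times m}$ and
$(sI-A)^{-1}B(I+H)$ is stable, then some controller has $\cA$ Hurwitz and
$T=I+H$.
\end{enumerate}
\end{lem}
\begin{proof}
(i) The matrix $(sI-A)^{-1}BT$ is the transfer matrix from $\delta$ to
$x$. Under the failure, the state matrix is
$\cA_\Lambda=\cA-\cB(I-\Lambda)\cC$, and
$$\det(sI-\cA_\Lambda)=\det(sI-\cA)\,\det(\Lambda+(I-\Lambda)T).$$

(ii) Choose $K$, $L$ with $A+BK$ and $A+LC$ Hurwitz, and put
\begin{gather*}
M=I+K(sI-A-BK)^{-1}B,\qquad N=C(sI-A-LC)^{-1}B,\\
Y=I-K(sI-A-LC)^{-1}B .
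\end{gather*}
For stable $\Theta$, realized minimally, the controller
$$\dot{\hat x}=A\hat x+Bu+L(C\hat x-y),\qquad
u=K\hat x+\Theta(s)(y-C\hat x)$$
makes $\cA$ Hurwitz and gives $T=M(Y+\Theta N)$. So we must solve
$\Theta N=E$, where $E=M^{-1}(I+H)-Y$. Since $M^{-1}=I-K(sI-A)^{-1}B$,
the matrix $E$ is stable by hypothesis. The resolvent identity gives
$$E=M^{-1}H+K(sI-A)^{-1}LN .$$

For $p\in\cP$ the matrix $N(p)$ is injective. Indeed, if $N(p)v=0$, then
$e=(pI-A-LC)^{-1}Bv$ satisfies $Ce=0$ and $(pI-A)e=Bv$, so $v=0$. Take a
stable $G_0$ with $G_0(p)=N(p)^*$ on $\cP$, and put $d=\det(G_0N)$ and
$G=\operatorname{adj}(G_0N)G_0$. Then $GN=dI$, $d(\infty)=0$, and $d$ has
no zero in $\cP$. Now
$$dE=(EG)N,\qquad
\chi E=\big(\chi M^{-1}(H/d)G+\chi K(sI-A)^{-1}L\big)N,$$
and both factors in front of $N$ are stable. As $d$ and $\chi$ have no
common zero in $\C_+\cup\{\infty\}$, we have $\theta_1d+\theta_2\chi=1$
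for some $\theta_1,\theta_2\in\cS$. Hence $E=\Theta N$ with $\Theta$
stable.
\end{proof}

If a controller tolerates two degradations, then
$\lambda+(1-\lambda)U_i$ and $\lambda U_i+(1-\lambda)U_{ij}$ have no zero
in $\C_+$ for $\lambda\in[0,1]$. Consequently
\begin{equation}\label{omit}
U_i\ \text{ and }\ U_{ij}/U_i\ \text{ take no value in }(-\infty,0]
\text{ on }\C_+ .
\end{equation}

\subsection{Stability under two outages}

Let the actuators be partitioned into \emph{channels} $F_1,\dots,F_r$. A
channel may be one actuator or all the actuators of a control station.

\begin{thm}\label{two}
Let $(A,B)$ be stabilizable and let Assumption~\ref{as} hold. One
controller tolerates the outages of all survivable sets of the form
$F_i$ or $F_i\cup F_j$. In particular, a controller that tolerates two
outages exists if and only if the plant is $2$-survivable.
\end{thm}
\begin{proof}
Take $d$, $K$ and $M$ from Lemma~\ref{char} and its proof. If $F$ is
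survivable and $p\in\cP$, the rows of $M(p)$ indexed by $F$ are
independent. Indeed, by the Hautus test, any prescribed entries
$(v_j)_{j\in F}$ can be completed to a solution of $(pI-A)x=Bv$, and then
$M(p)(v-Kx)=v$.

By (\ref{herm}) there is $T^0\in I+d\cS^{m\times m}$ that agrees with
$M(s)M(p)^*$ modulo $(s-p)^n$ at each $p\in\cP$. Since
$(sI-A)^{-1}BM=(sI-A-BK)^{-1}B$, the matrix $(sI-A)^{-1}BT^0$ is stable.
Put $\psi=\chi d$. By Lemma~\ref{char}, every
$T\in T^0+\psi\cS^{m\times m}$ comes from a stabilizing controller. At a
zero of $\psi$ in $\C_+\cup\{\infty\}$, such a $T$ equals $I$ or
$M(p)M(p)^*$. Therefore
\begin{equation}\label{pos}
U_F>0\ \text{ at these zeros, for every survivable }F .
\end{equation}

We now modify the blocks of $T^0$, indexed by channels, by multiples of
$\psi$. For each survivable $F_i$, apply Lemma~\ref{pip} to
$\Phi=T^0_{ii}$ and $\Psi=\psi I$. It gives $T_{ii}=T^0_{ii}+\psi X$
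whose determinant is a unit. This unit equals $1$ at infinity, so it is
positive on $[0,\infty]$.

Next let $i<j$ with $F_i\cup F_j$ survivable, so that $F_i$ and $F_j$ are
survivable. Keep $T_{ij}=T^0_{ij}$ and put
$$\Phi=T_{jj}-T^0_{ji}T_{ii}^{-1}T_{ij},\qquad
\Psi=\psi\,T_{ii}^{-1}T_{ij}.$$
At the zeros of $\psi$ we have $\det\Phi>0$, by (\ref{pos}) and the Schur
determinant formula. At any other point of $\C_+$, the equality
$\Psi v=0$ implies $\Phi v=T_{jj}v$. Thus both hypotheses of
Lemma~\ref{pip} hold. With the resulting $X$, set
$T_{ji}=T^0_{ji}-\psi X$. Then
$$U_{F_i\cup F_j}=\det T_{ii}\,\det(\Phi+X\Psi)$$
is a unit. Different pairs use different off-diagonal blocks, so these
choices do not interfere. Lemma~\ref{char}(i) completes the proof.
\end{proof}

\subsection{Stability under any number of failures}

Let $\mu$ be the largest algebraic multiplicity of an unstable eigenvalue
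that has two or more independent eigenvectors. Put $\mu=1$ if there is no
such eigenvalue.

\begin{thm}\label{many}
Let Assumption~\ref{as} hold and let $k\ge1$. If the plant is
$\mu k$-survivable, some controller tolerates $k$ degradations. In
particular, if every unstable eigenvalue has geometric multiplicity one,
the following statements are equivalent.
\begin{enumerate}
\item[(i)] The plant is $k$-survivable.
\item[(ii)] Some controller tolerates $k$ outages.
\item[(iii)] Some controller tolerates $k$ degradations.
\end{enumerate}
\end{thm}

The entry $H_{ij}$ of $H=T-I$ is the response of actuator $i$ to a fault
in actuator $j$. The entries constructed below may be very large, but
their product along any cycle of at most $k$ actuators is small.

\begin{proof}
For $p\in\cP$, let $\cX_p\subset\C^n$ be the generalized eigenspace and
let $B_j^p$ be the component in $\cX_p$ of the $j$th column of $B$. For
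$E\subset[m]$, let $\langle E\rangle_p$ be the smallest $A$-invariant
subspace that contains $B_j^p$ for all $j\in E$. A set $F$ is survivable
exactly when $\langle[m]\setminus F\rangle_p=\cX_p$ for all $p\in\cP$.
All choices below are made compatibly with complex conjugation.

\emph{Step 1: levels.} For each $p$ we find levels
$\tau_p(j)\in\{0,\dots,k\}$ and sets $\cN_p(j)$ such that
$B_j^p\in\langle\cN_p(j)\rangle_p$ and every $i\in\cN_p(j)$ satisfies
\begin{equation}\label{arcs}
\big(i>j,\ \ \tau_p(i)=\tau_p(j)+1\big)\quad\text{or}\quad
\big(\tau_p(j)=k,\ \ \tau_p(i)=0\big).
\end{equation}
In particular $j\notin\cN_p(j)$.

If $p$ has geometric multiplicity one, the invariant subspaces of $\cX_p$
form a chain. By $k$-survivability there are then indices
$j_0<\dots<j_k$, each of which generates $\cX_p$ alone. For $t<k$, give
$j_t$ the level $t$ and put $\cN_p(j_t)=\{j_{t+1}\}$. Give every other
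index $j$ the level $k$ and put $\cN_p(j)=\{j_0\}$.

Otherwise $\dim\cX_p\le\mu$. For $E\subset[m]$ define
$$\operatorname{top}(E)=\big\{j\in E:\ B_j^p\notin
\langle\{i\in E:i>j\}\rangle_p\big\}.$$
Scanning $E$ downwards shows that $|\operatorname{top}(E)|\le\mu$, and
that for every other $j\in E$ the vector $B_j^p$ lies in
$\langle\{i\in\operatorname{top}(E):i>j\}\rangle_p$. Let
$S_k=\operatorname{top}([m])$. Remove it, and obtain
$S_{k-1},\dots,S_1$ successively in the same way. Let $S_0$ be the
remainder. At most $\mu k$ indices have been removed, so
$\langle S_0\rangle_p=\cX_p$. Give $j\in S_t$ the level $t$. Put
$\cN_p(j)=\{i\in S_{t+1}:i>j\}$ if $t<k$, and $\cN_p(j)=S_0$ if $t=k$.

\emph{Step 2: local solutions.} There are polynomials $H^p_{ij}$, equal
to zero unless $i\in\cN_p(j)$, such that
$$B_j^p+\sum_iH^p_{ij}(A)B_i^p=0 .$$
For any polynomial $h$, the matrix $(sI-A)^{-1}(h(s)I-h(A))$ is
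polynomial. Hence $(sI-A)^{-1}B(I+H^p(s))$ is holomorphic at $p$.

\emph{Step 3: scalings.} Put $w_{ij}=1$ for $i>j$ and $w_{ij}=1-k$ for
$i<j$. A cycle of $r$ distinct indices, $2\le r\le k$, has at least one
descending step. Its total weight is therefore at most
$(r-1)+(1-k)\le0$. On the other hand, with $\sigma=k/(k+1)$, both cases
of (\ref{arcs}) give
\begin{equation}\label{gain}
w_{ij}-\sigma\tau_p(i)+\sigma\tau_p(j)\ge\frac1{k+1},
\qquad i\in\cN_p(j).
\end{equation}
Choose $\varphi_i\in\cS$ with $\varphi_i(p)=\tau_p(i)$ on $\cP$, and for
$i\neq j$ put
$$\omega_{ij}=e^{\varepsilon w_{ij}}\,
\frac{1-\varepsilon\sigma\varphi_i}{1-\varepsilon\sigma\varphi_j}.$$
Fix $\varepsilon>0$ so small that all $1-\varepsilon\sigma\varphi_i$ are
units and $\omega_{ij}(p)>1$ whenever $i\in\cN_p(j)$. This is possible by
(\ref{gain}). Along a cycle of length at most $k$ the fractions cancel,
so the product of the $\omega_{ij}$ is a constant in $(0,1]$.

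\emph{Step 4: interpolation.} Take $d$ from Lemma~\ref{char}(ii). For an
integer $\nu$, let $h_{ij}^\nu\in d\cS$ be the interpolant (\ref{herm})
of $\omega_{ij}^{-\nu}H^p_{ij}$ modulo $(s-p)^n$, $p\in\cP$. Whenever
$H^p_{ij}\ne0$, we have $|\omega_{ij}|>1$ on a small closed disc around
$p$. By Cauchy's estimates the data tend to zero as $\nu\to\infty$, and
so $\|h^\nu_{ij}\|_\infty\to0$. Define
$$H_{jj}=0,\qquad H_{ij}=\omega_{ij}^\nu h_{ij}^\nu\quad(i\ne j).$$
Then $H\in d\cS^{m\times m}$ and $H\equiv H^p$ modulo $(s-p)^n$. By Step 2
and Lemma~\ref{char}(ii), $T=I+H$ comes from a stabilizing controller.

By Step 3, the product of the $H_{ij}$ along any cycle of length at most
$k$ tends to zero uniformly on $\C_+$. Let $\Lambda$ be a degradation of
$F$, with $|F|\le k$. Expand
$$\det(\Lambda+(I-\Lambda)T)=\det\big(I+(I-\Lambda)H\big)_{FF}$$
over the permutations of $F$. The identity contributes $1$. Every other
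term is a product of such cycle products and of factors $1-\lambda_j$.
So the determinant tends to $1$, uniformly in $s\in\C_+$ and in
$\Lambda$, and for large $\nu$ it has no zero.

This proves the first assertion, and (i)$\Rightarrow$(iii) when $\mu=1$.
The implications (iii)$\Rightarrow$(ii)$\Rightarrow$(i) are immediate.
\end{proof}

\begin{rem}\label{one}
For $k=1$ no condition on multiplicities is needed. If the plant is
$1$-survivable, take $\cN_p(j)=[m]\setminus\{j\}$ in Step 2 and
interpolate directly. The resulting $H$ has zero diagonal, which is the
criterion of \cite{GK}, and the determinant above equals $1$ for every
single degradation.
\end{rem}

\subsection{Two small counterexamples}

With repeated eigenvalues, degradations can be harder to tolerate than
outages.

\begin{exmp}\label{ex}
Let $C=I$, $A=\operatorname{diag}(6,6,7,7)$ and
$$B=\begin{pmatrix}1&1&-1&0\\1&-1&0&-1\\1&-1&1&0\\1&0&-1&1\end{pmatrix}.$$
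The matrix $B$ is invertible and any two actuators control the plant. By
Theorem~\ref{two}, two outages can be tolerated. Two degradations cannot.

Suppose they can. By Lemma~\ref{char}(i), the first two rows of $B$
annihilate $T(6)$ and the last two annihilate $T(7)$. Hence $T(6)=DV$
and $T(7)=D'V'$, where $V$, $V'$ are $2\times4$ and
$$D^T=\begin{pmatrix}1&0&1&1\\0&1&1&-1\end{pmatrix},\qquad
D'^T=\begin{pmatrix}1&1&0&-1\\0&1&1&1\end{pmatrix}.$$
Thus $U_{ij}(6)$ is a minor of $D$ times a minor of $V$, and likewise at
$7$. Put $G_1=U_{12}U_{34}$, $G_2=U_{13}U_{24}$ and $G_3=U_{14}U_{23}$.
These functions are positive on $[0,\infty]$. The Pl\"ucker relation
$[12][34]-[13][24]+[14][23]=0$ for the minors of $V$ and $V'$ gives
$$G_1=2(G_2+G_3)\ \text{ at }s=6,\qquad
G_2=2(G_1+G_3)\ \text{ at }s=7 .$$
So $G_1/G_2$ decreases by a factor larger than $4$ from $s=6$ to $s=7$.
But
$$\frac{G_1}{G_2}=\frac{(U_{12}/U_1)(U_{34}/U_4)}{(U_{13}/U_1)(U_{24}/U_4)},$$
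and by (\ref{omit}) and Lemma~\ref{slit} this changes by a factor of at
most $(7/6)^8<4$.
\end{exmp}

Assumption~\ref{as} cannot be weakened to detectability in
Theorems~\ref{two} and~\ref{many}.

\begin{prop}\label{out}
Let $m\ge3$. Let $(A,b,C)$ be a minimal realization of
$\frac{s-1}{(s+1)(s-p)}$ and let $B=(b,\dots,b)$ have $m$ columns, so that
the plant is $(m-1)$-survivable. If $p>1$ is close enough to $1$, no
controller tolerates two outages.
\end{prop}
\begin{proof}
Suppose that controllers exist for a sequence $p_\nu\downarrow1$. The
columns of $\cB$ are equal, so $T=I+f\,(1,\dots,1)$ for a column $f$.
Thus $U_i=1+f_i$ and $U_{ij}=1+f_i+f_j$. Since $C(I-A)^{-1}b=0$, we have
$f(1)=0$. Since $(sI-A)^{-1}BT$ is stable,
\begin{equation}\label{sum}
1+f_1(p_\nu)+\dots+f_m(p_\nu)=0 .
\end{equation}
If all $U_i$ were locally uniformly bounded in $|s-1|<1$, then
$f(p_\nu)\to0$, contradicting (\ref{sum}). After renumbering and passing
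to a subsequence, we may assume that the maximum of $|U_1|$ on some
compact subset of this disc tends to infinity.

For each $j\ne1$, apply Lemma~\ref{cartan} to $1+U_{1j}-U_1-U_j=0$. All
four terms have modulus one at $s=1$. By the theorems of Montel and
Hurwitz, any quotient of two terms of one C-class is then locally
uniformly bounded. So $1$ and $-U_1$ are in no common C-class, and there
are two disjoint C-classes. The values at $s=1$ in each class add up to
zero. The classes are therefore $\{1,-U_j\}$ and $\{U_{1j},-U_1\}$, and
$f_j/U_1=U_{1j}/U_1-1\to0$ locally uniformly. But (\ref{sum}) says that
$\sum_{j\ne1}f_j/U_1=-1$ at $p_\nu$.
\end{proof}

\subsection{The obstruction at three outages}

For outages, the only constraint on the minors is that they do not
vanish, so Lemma~\ref{slit} is not available. However, there are about
$m^3/6$ principal minors of order three and only $m^2$ entries. The
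resulting algebraic relations force certain ratios of minors to vary
slowly, and we choose a plant that requires them to vary quickly.

The sizes of the minors are not controlled. To compare them we use the
following standard construction. Fix a free ultrafilter on the index set
of a sequence. Let $\K$ be the set of complex sequences, where two
sequences are identified if they agree on a set of the ultrafilter. It is
an algebraically closed field containing $\C$. Let $\cO$ be the ring of
classes of bounded sequences. For $t\in\cO$, let $t^\circ\in\C$ be the
limit along the ultrafilter. The map $t\mapsto t^\circ$ is a ring
homomorphism, and $t$ is invertible in $\cO$ exactly when $t^\circ\ne0$.

For each nonzero $t\in\K$, either $t\in\cO$ or $1/t\in\cO$. So a finite
set of elements, not all zero, has a \emph{largest} one, division by
which maps the set into $\cO$. We write $t\sim t'$ if $t/t'\in\cO$ and
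$(t/t')^\circ=1$. For a subfield $\F\subset\K$, the set
$\F^\circ=\{t^\circ:t\in\F\cap\cO\}$ is a subfield of $\C$. The next lemma
collects two elementary facts of valuation theory.

\begin{lem}\label{val}
Let $\F_0\subset\F_1$ be subfields of $\K$.
\begin{enumerate}
\item[(i)] The transcendence degree of $\F_1^\circ$ over $\F_0^\circ$ is
at most that of $\F_1$ over $\F_0$.
\item[(ii)] There is a subfield $\F\supset\F_1$ such that $\F^\circ$ is
algebraic over $\F_1^\circ$, and every nonzero element of $\K$ is the
product of an element of $\F$ and an invertible element of $\cO$.
\end{enumerate}
\end{lem}
\begin{proof}
(i) Divide a polynomial relation over $\F_0$ among elements of
$\F_1\cap\cO$ by its largest coefficient. Taking limits gives a
nontrivial relation over $\F_0^\circ$.

(ii) By Zorn's lemma, take $\F\supset\F_1$ maximal with $\F^\circ$
algebraic over $\F_1^\circ$. By (i), $\F$ is algebraically closed. Suppose
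that $t\ne0$ is not a product as stated. For each nonzero $\kappa\in\F$,
one of $t/\kappa$ and $\kappa/t$ has limit zero, so $t-\kappa\sim-\kappa$
or $t-\kappa\sim t$. By factoring polynomials, every nonzero $v\in\F(t)$
satisfies $v\sim\kappa t^j$ for some $\kappa\in\F$ and $j\in\mathbb{Z}$.
If $v$ is invertible in $\cO$, then $j=0$, for otherwise $\kappa^{1/j}t$
would be invertible in $\cO$. Thus $\F(t)^\circ=\F^\circ$. Maximality
gives $t\in\F$, a contradiction.
\end{proof}

\begin{lem}\label{red}
Let $\F\subset\K$ be a subfield and $E$ a finite set. For $b\in E$, let
$\pi_b(X)$ be a row of $\ell$ linear forms in $X=(X_1,\dots,X_\ell)$ with
coefficients in $\F$, the rows being not all zero. There are a set
$S\subset E$ with $|S|\le\ell$, and polynomials $\Delta\neq0$ and
$\Delta_{bt}$ ($b\in E$, $t\in S$) over $\F^\circ$, of degree at most
$\ell$, such that for all $x\in\cO^\ell$:
\begin{enumerate}
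\item[(i)] If $v\in\K^\ell$ and $\pi_b(x)v\in\cO$ for all $b$, then the
numbers $z_b=(\pi_b(x)v)^\circ$ satisfy
$\Delta(x^\circ)z_b=\sum_{t\in S}\Delta_{bt}(x^\circ)z_t$.
\item[(ii)] If $\pi_b(x)=0$, then $\Delta_{bt}(x^\circ)=0$ for all
$t\in S$.
\end{enumerate}
\end{lem}
\begin{proof}
Let $\rho\le\ell$ be the rank over $\F(X)$ of the matrix with rows
$\pi_b$. Among all coefficients of all its minors of order $\rho$, take a
largest one, $\theta$. Let it belong to the minor $\tilde\Delta$, with
row set $S$. Let $\tilde\Delta_{bt}$ be this minor with row $t$ replaced
by row $b$. The rows in $S$ span the row space, so Cramer's rule gives
$$\tilde\Delta\,\pi_b=\sum_{t\in S}\tilde\Delta_{bt}\,\pi_t .$$
The polynomials $\tilde\Delta/\theta$ and $\tilde\Delta_{bt}/\theta$ have
coefficients in $\F\cap\cO$. Take limits of the coefficients to define
$\Delta$ and $\Delta_{bt}$. Then $\Delta$ has a coefficient equal to $1$,
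and (i) follows from the identity above. In (ii), the determinant
$\tilde\Delta_{bt}(x)$ has a zero row.
\end{proof}

The main impossibility result can now be proved.

\begin{thm}\label{three}
For every $\ell\ge3$ there is a plant (\ref{plant}) with $C=I$,
$\operatorname{rank}B=m$ and $A$ diagonal, which remains controllable
after the loss of any $\ell$ actuators, and for which
\begin{enumerate}
\item[(a)] no controller tolerates three outages;
\item[(b)] no controller tolerates two degradations.
\end{enumerate}
\end{thm}
\begin{proof}
\emph{Step 1: the plants.} Put
$$q_0=\binom{2\ell^2+\ell}{\ell},\qquad q=2q_0,\qquad
g=2\ell(2q+1)+2 .$$
The number $q_0$ counts the monomials of degree at most $2\ell^2$ in
$\ell$ variables. The determinant of their values at $q_0$ points is a
nonzero integer polynomial in the coordinates of the points. Hence:
\begin{itemize}
\item[($*$)] A nonzero complex polynomial of degree at most $2\ell^2$
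cannot vanish at $q_0$ points of $\C^\ell$ whose coordinates are all
algebraically independent over $\mathbb{Q}$.
\end{itemize}

A $9\times9$ matrix has $81$ entries and $84$ principal minors of order
three. These minors therefore satisfy a polynomial identity
\begin{equation}\label{rel}
\sum_{\alpha\in\mathcal{E}}c_\alpha\prod_FU_F^{\alpha_F}=0,
\qquad c_\alpha\neq0,\quad 2\le|\mathcal{E}|<\infty .
\end{equation}
By Ramsey's theorem, choose $m$ such that every colouring of the
$9$-element subsets of $[m]$ with $|\mathcal{E}|^2$ colours has a set of
$9g$ indices whose $9$-element subsets all have the same colour.

Enumerate as $D^{(1)},D^{(2)},\dots$ the rational $m\times\ell$ matrices
all of whose minors of order $\ell$ are nonzero. They are dense in
$\mathbb{R}^{m\times\ell}$. Let $B^{(i)}$ be a rational
$(m-\ell)\times m$ matrix whose kernel is the image of $D^{(i)}$. Define
the plant $\Sigma_\nu$ by
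$$\dot x_i=p_{\nu i}\,x_i+B^{(i)}u^f,\qquad
p_{\nu i}=1+i/\nu^2,\qquad i=1,\dots,\nu,$$
with the whole state measured. Any $m-\ell$ columns of $B^{(i)}$ are
independent, because any $\ell$ rows of $D^{(i)}$ are. So $\Sigma_\nu$
remains controllable after any $\ell$ outages. The images of all the
$D^{(i)}$ have zero intersection, so $\operatorname{rank}B=m$ for large
$\nu$. By Lemma~\ref{char}(i), every stabilizing controller satisfies
$B^{(i)}T(p_{\nu i})=0$, that is,
\begin{equation}\label{fact}
T(p_{\nu i})=D^{(i)}V^{(\nu,i)}\quad\text{for some }\ell\times m
\text{ matrix }V^{(\nu,i)} .
\end{equation}
We show that $\Sigma_\nu$ satisfies (a) and (b) for all large $\nu$.
Suppose that one of them fails for infinitely many $\nu$, and let $T_\nu$
be the transfer matrices of the corresponding controllers.

\emph{Step 2: slowly varying ratios.} Call a sequence $h_\nu$ of
zero-free holomorphic functions on $|s-1|<1$ \emph{tame} if
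$h_\nu'/h_\nu$ is bounded on $|s-1|\le1/2$, uniformly in $\nu$. Products
and quotients of tame sequences are tame. A sequence is tame if a nonzero
integer power of it is. For a tame sequence,
\begin{equation}\label{tame}
h_\nu(p_\nu)/h_\nu(1)\to1\quad\text{whenever }p_\nu\to1 .
\end{equation}

In case (b), every $U_{ab}$ is tame, by (\ref{omit}) and
Lemma~\ref{slit}.

In case (a), all minors $U_{abc}$ are zero-free. Apply (\ref{rel}) to the
principal submatrix of $T_\nu$ on a $9$-element set, listed in increasing
order. By the consequence of Lemma~\ref{cartan}, the quotient of two
distinct terms $\alpha,\alpha'$ is tame along a subsequence. There are
finitely many $9$-element sets, so one subsequence serves for all. Colour
each set by its pair $(\alpha,\alpha')$. We obtain $9g$ indices and a
vector $\eta=\alpha-\alpha'\ne0$ such that
\begin{equation}\label{mono}
\prod_{1\le r_1<r_2<r_3\le9}
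\big(U_{i_{r_1}i_{r_2}i_{r_3}}\big)^{\eta_{r_1r_2r_3}}\ \text{ is tame}
\end{equation}
for all $i_1<\dots<i_9$ among these indices.

Split the $9g$ indices into nine consecutive blocks of size $g$, and fix
$r_1<r_2<r_3$ with $\eta_{r_1r_2r_3}\ne0$. Let $E_1$ be block $r_1$, and
let $E_2$, $E_3$ be $q$-element subsets of blocks $r_2$, $r_3$. Fix
$a_0\in E_1$, $b_0\in E_2$, $c_0\in E_3$, and one index in each of the
other six blocks. For $(a,b,c)\in E_1\times E_2\times E_3$, form the
alternating product of (\ref{mono}) over the eight choices
$i_{r_1}\in\{a,a_0\}$, $i_{r_2}\in\{b,b_0\}$, $i_{r_3}\in\{c,c_0\}$. A
factor that does not involve all three positions $r_1,r_2,r_3$ cancels.
It follows that
\begin{equation}\label{cross}
\frac{\varrho_{abc}}{\varrho_{a_0bc}}\ \text{ is tame, where }\
\varrho_{abc}=\frac{U_{abc}\,U_{ab_0c_0}}{U_{abc_0}\,U_{ab_0c}} .
\end{equation}

\emph{Step 3: choice of an eigenvalue.} Form $\K$ over the retained
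values of $\nu$. Let $W\subset\K$ be the finite set of classes of the
values at $s=1$ of the tame sequences just found, namely the $U_{ab}$ in
case (b) and the quotients (\ref{cross}) in case (a). In case (b), choose
any disjoint sets $E_1,E_2,E_3$ of sizes $g,q,q$, and any $a_0\in E_1$.
In both cases put $E=\{a_0\}\cup E_2\cup E_3$.

The field $\F_0=\mathbb{Q}(W)$ is countable. So there is a real
$m\times\ell$ matrix $D^\circ$ whose entries are algebraically independent
over $\F_0^\circ$. By density, choose $i(\nu)\le\nu$ with
$D^{(i(\nu))}\to D^\circ$, and put $p_\nu=p_{\nu\,i(\nu)}$. By
(\ref{fact}), the class of $T_\nu(p_\nu)$ is a product $DV$, where $D$ has
entries in $\cO$ and limit $D^\circ$, and $V$ has entries in $\K$. Write
$D_j$ for the rows of $D$ and $V_j$ for the columns of $V$. From now on,
$U_F$ and $\varrho_{abc}$ denote the classes of their values at $p_\nu$.

Let $\F_1$ be generated over $\F_0$ by the entries of $D_j$ and $V_j$,
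$j\in E$. By Lemma~\ref{val}(i), $\F_1^\circ$ has transcendence degree at
most $2\ell(2q+1)=g-2$ over $\F_0^\circ$. There is an index
$a\in E_1\setminus\{a_0\}$ such that the $\ell$ entries of $D_a^\circ$ are
algebraically independent over $\F_1^\circ$. Otherwise these $g-1$ rows
would have transcendence degree at most
$$(g-2)+(g-1)(\ell-1)<(g-1)\ell$$
over $\F_0^\circ$, contrary to the choice of $D^\circ$. Fix this $a$, and
take $\F$ from Lemma~\ref{val}(ii). The entries of $D_a^\circ$ are still
algebraically independent over $\F^\circ$.

\emph{Step 4: contradiction in case (b).} By (\ref{tame}), for $b\in E_2$
we have $U_{ab}\sim w_b$ with $w_b\in W\subset\F$. Define rows $\pi_b(X)$
over $\F$ by
$$\pi_b(X)v=\frac1{w_b}\det\left[\begin{pmatrix}X\\D_b\end{pmatrix}
\begin{pmatrix}v&V_b\end{pmatrix}\right].$$
Then $\pi_b(D_a)V_a\sim1$ and $\pi_b(D_b)=0$. By Lemma~\ref{red}(i), the
equality $\Delta=\sum_t\Delta_{bt}$ holds at $D_a^\circ$. By algebraic
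independence it holds identically. Lemma~\ref{red}(ii) now gives
$\Delta(D_b^\circ)=0$ for all $b\in E_2$, which contradicts ($*$).

\emph{Step 5: contradiction in case (a).} Let $b\in E_2$ and $c\in E_3$.
The element $\varrho_{a_0bc}$ lies in $\F$, since it involves only indices
in $E$. By (\ref{tame}) and (\ref{cross}), $\varrho_{abc}\sim w_{bc}$ for
some nonzero $w_{bc}\in\F$. By Lemma~\ref{val}(ii), write
$U_{abc_0}=\kappa_b\beta_b$ with $\kappa_b\in\F$, $\beta_b\in\cO$ and
$\beta_b^\circ\ne0$. Define rows $\pi_{bc}(X)$ over $\F$, and vectors
$v_c$, by
$$\pi_{bc}(X)v=\frac1{w_{bc}\kappa_b}
\det\left[\begin{pmatrix}X\\D_b\\D_c\end{pmatrix}
\begin{pmatrix}v&V_b&V_c\end{pmatrix}\right],\qquad
v_c=\frac{U_{ab_0c_0}}{U_{ab_0c}}\,V_a .$$
Then $\pi_{bc}(D_a)v_c\sim\beta_b$, and the right side does not depend on
$c$. Also $\pi_{bc}$ vanishes on the span of $D_b$ and $D_c$.

For each $c$, apply Lemma~\ref{red} to the rows $\pi_{bc}$, $b\in E_2$.
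We obtain a set $S(c)$ and polynomials $\Delta_c\neq0$ and
$\Delta_{cbt}$. By part (ii), $\Delta_{cbt}$ vanishes on the complex plane
$\Pi_{bc}$ spanned by $D_b^\circ$ and $D_c^\circ$. By part (i), the linear
system
\begin{equation}\label{sys}
\Delta_c(X)\,z_b=\sum_{t\in S(c)}\Delta_{cbt}(X)\,z_t,
\qquad b\in E_2,\ c\in E_3,
\end{equation}
has at $X=D_a^\circ$ the solution $z_b=\beta_b^\circ$, with no zero
coordinate. Evaluation at $D_a^\circ$ embeds the field $\F^\circ(X)$ in
$\C$. Hence no coordinate $z_b$ vanishes on the whole solution space of
(\ref{sys}) over $\F^\circ(X)$.

This space has a basis of polynomial vectors of degree at most $2\ell^2$.
Indeed, the equations for $c=c_0$ give
$z_b=\sum_{t\in S(c_0)}\Delta_{c_0bt}\,\zeta_t$, with
$\zeta_t=z_t/\Delta_{c_0}$. Substitution in (\ref{sys}) leaves a system
in at most $\ell$ unknowns $\zeta_t$, with coefficients of degree at most
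$2\ell$. By Cramer's rule its kernel has a polynomial basis of degree at
most $2\ell(\ell-1)$.

So for each $b$ there is a polynomial solution whose $b$th coordinate is
a nonzero polynomial $f_b$ of degree at most $2\ell^2$. By (\ref{sys}),
the product $\Delta_cf_b$ vanishes on $\Pi_{bc}$ for every $c$. One of
the two factors must then vanish on all of $\Pi_{bc}$. Thus each of the
$q^2$ pairs $(b,c)$ satisfies
$$f_b(D_c^\circ)=0\qquad\text{or}\qquad\Delta_c(D_b^\circ)=0 .$$
By ($*$), the first alternative holds for fewer than $q_0$ values of $c$
for each $b$. The second holds for fewer than $q_0$ values of $b$ for
each $c$. Hence $q^2<2qq_0=q^2$, a contradiction.
\end{proof}

\begin{rem}
Theorem~\ref{three} remains true if the controller also measures the
delivered signals, through a term $E_cu^f$ in $\dot z$. This changes
$\cA$ and $\cB$ but not Lemma~\ref{char}(i), which is the only property
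of the controller used in the proof.
\end{rem}

\subsection{Reliable guaranteed cost control}\label{sec:cost}

We return to interconnected systems as in \cite{PRR}, here with known
subsystem matrices:
\begin{equation}\label{inter}
\dot x_i=A_ix_i+B_iu_i^f+\sum_{j\ne i}G_{ij}\,g_{ij}(t,x_j),\qquad
\|g_{ij}(t,x_j)\|\le\|W_{ij}x_j\| .
\end{equation}
The functions $g_{ij}$ are unknown and regular enough for solutions to
exist. The cost $J$ is the sum of the subsystem costs, with weights $Q_i$
and $R_i$. Each local controller measures only $x_i$.

\begin{cor}
Let each $B_i$ have full column rank. In subsystem $i$, admit either
$k_i\le2$ outages or, if the unstable eigenvalues of $A_i$ have geometric
multiplicity one, any fixed number $k_i$ of degradations. The following
are equivalent.
\begin{enumerate}
\item[(i)] Each pair $(A_i,B_i)$ is $k_i$-survivable.
\item[(ii)] There are local controllers and constants $\epsilon>0$,
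$\bar J$ with this property: if $\|G_{ij}\|\,\|W_{ij}\|\le\epsilon$ for
all $i\ne j$, then for all admitted failures the closed loop is
exponentially stable, and $J\le\bar J\sum_i\|x_i(0)\|^2$ for zero initial
controller states.
\end{enumerate}
\end{cor}
\begin{proof}
Taking $g_{ij}=0$ shows that (ii) implies (i). Conversely, take the local
controllers from Theorems~\ref{two} and~\ref{many}. For each admitted
$\Lambda_i$, let $X_i(\Lambda_i)>0$ solve
$$\cA_{\Lambda_i}^TX_i+X_i\cA_{\Lambda_i}
=-I-\operatorname{diag}(Q_i,0)-\cC_i^T\Lambda_iR_i\Lambda_i\cC_i .$$
By continuity and compactness, all $\|X_i(\Lambda_i)\|$ are bounded by a
constant $\bar J$. With $N$ subsystems, (\ref{inter}) gives
$$\sum_i\Big(\frac d{dt}\,\xi_i^TX_i\xi_i+x_i^TQ_ix_i
+(u_i^f)^TR_iu_i^f\Big)\le-(1-2N\bar J\epsilon)\sum_i\|\xi_i\|^2 .$$
For $\epsilon<1/(2N\bar J)$ this gives exponential stability, and
integration gives the cost bound.
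\end{proof}

For these constant failures and weak interconnections the weights are
arbitrary. In particular, the restriction $R_i<I$ of \cite{PRR} is not
needed.

\section{Conclusions}

For state feedback with independent actuators, and more generally under
Assumption~\ref{as}, the existence of a reliable linear controller has
been compared with the necessary condition of survivability. The two are
equivalent for two outages and for one degradation. They are equivalent
for any number of constant failures when the unstable eigenvalues have
geometric multiplicity one. In general they are not equivalent for three
outages or for two degradations, and no degree of survivability that is
independent of the plant restores the existence of a controller. For
such plants, fault tolerance requires a controller outside the class
(\ref{ctrl}), for instance a switching one.

The constructions give no useful bound on the order or the cost of the
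controller. Even for one failure, the order cannot be bounded in terms of
the order of the plant in the output feedback setting of \cite{SB}. The
plants of Theorem~\ref{three} are very large and are not explicit. The
smallest plant with an obstruction at three outages, the best dependence
on $\mu$ in Theorem~\ref{many}, and the case of several time-varying
failures are left open.

\end{document}
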